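# Risk-sensitive Necessary and Sufficient Conditions for Costless Jump Risk: A Fully Coupled Forward-Backward Cash-Flow Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the cash-flow model of Khallout and Chala, the jumps of the wealth depend on the jumps of the backward equation that values future cash flows. An investor can therefore change present jumps by committing to trade later. We ask how much jump risk this removes. We assume constant coefficients, a positive risk premium, volatility and payout rate, bounded square-integrable jump sizes, and no bound on the controls.

For the exponential criterion and any nonzero strength of the coupling, the value equals that of the market without jumps, and every bounded liability is valued as in a complete market. A prescribed initial value of the backward equation acts as a reserve. For nonnegative reserves, the excess cost due to the jumps agrees, up to constants and an arbitrarily small loss in the exponent, with the mean-square terminal deficit of an explicit jump martingale. It vanishes exactly when the jumps have one specified sign and finite variation, and the reserve covers their compensator. The jump-free value is never attained. Under the mean-variance criterion, the jumps always have a positive cost.

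**Key words:** Fully coupled forward-backward SDE with jumps, Risk-sensitive control, Market completeness, Mean-variance, Cash flow.

## 1 Introduction

Risk-sensitive control of stochastic differential equations is often studied through the maximum principle; see Lim and Zhou [13] and Djehiche, Tembine and Tempone [7]. Khallout and Chala [11] considered it for fully coupled forward-backward equations (FBSDEs in short) with jumps. More recently, Lin and Shi [14] obtained a global principle for forward-backward jump systems under partial observation. Solvability of fully coupled systems with jumps under monotonicity conditions goes back to Wu [16]; see Feng and Garry [9] for recent results. These works give optimality conditions or well-posedness. Our concern is the effect of the coupling on the optimal value.

The motivating example is the insurance cash-flow problem of [11], which builds on Armerin [1]. An amount $v$ is held in a risky asset, the wealth $x$ pays out at rate $cx$, and $y$ values the future cash flow:

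$$
\begin{cases}
dx_t=(\rho v_t-cx_t)\,dt+\sigma v_t\,dW_t+\displaystyle\int_\Gamma v_t\big(\gamma(\ell)+\eta\, r(t,\ell)\big)\tilde N(dt,d\ell),\\[2mm]
dy_t=(\iota\rho v_t-cx_t+\lambda y_t)\,dt+z_t\,dW_t+\displaystyle\int_\Gamma r(t,\ell)\tilde N(dt,d\ell),\\[2mm]
x_0=d,\qquad y_T=0 .
\end{cases}\tag{1.1}
$$

The system of [11, Section 5] has $\gamma\equiv1$ and $\eta=\iota=1$. For $\iota=0$, the process $y$ is the present value of the payouts, as in the introduction of [11].

The unusual term is $\eta vr$. Since $r$ depends on how future trading reacts to a jump, the investor can cancel the jump of $x$ by promising a reaction that makes $r=-\gamma/\eta$. Keeping the promise requires more trading, which brings more risk. This raises a question that does not seem to have been asked: **what do the jumps cost an investor who can make such promises?**

We answer it for the criterion $\mathbb E e^{-\theta x_T}$, under the assumptions $(\mathbf H_1)$ and $(\mathbf H_2)$ of Section 2.

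* If $y_0$ is free, the jumps cost nothing, however small $\eta\ne0$ is. One scalar control makes the market approximately complete, even with infinitely many jump sizes (Theorem 4.2). This fails at $\eta=0$.
* If $y_0$ is prescribed, it determines a reserve $R$. Let $\Pi(R)$ be the least relative excess cost over the jump-free optimum. For an explicit jump martingale $A$, put $\mathcal D(R)=\mathbb E[((R+A_T)^-)^2]$. Theorems 3.1 and 4.1 give, for every $\kappa\in(0,1)$,
$$
C_\kappa^{-1}\,\mathcal D(R)^{1/\kappa}\le \Pi(R)\le C_\kappa\,\mathcal D(R)^{\kappa},\qquad R\ge0 .
$$
They yield the exact threshold at which the jumps become costless.
* For the mean-variance criterion, the jumps are never costless (Theorem 5.1).

We also show that the exponential functional behind the example of [11] has infimum zero when $\lambda>0$, and so has no optimal control (Theorem 5.2).

We proceed as follows. First, we attach an auxiliary martingale to each control and compare it with $R+A$. Second, we show that, for bounded strategies, the terminal condition $y_T=0$ may be relaxed to an inequality. The surplus is disposed of by a rare, highly leveraged bet, whose jump exposure stays bounded because of the coupling.

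Several ingredients come from earlier work. The closest is Jin, Yan and Zhou [10], who showed that mean–downside-risk problems in a complete Brownian market have no optimal solution. The reason is that a mean can be raised at almost no price, and our bet uses that idea. Reading a backward equation as a forward equation with extra controls is due to Kohlmann and Zhou [12] and Yong [17]. Lemma 3.2 uses the convexity argument of [8] and [4]. Feedback from a large investor to prices appears in Cvitanić and Ma [6]. It appears with jumps in Cruz and Ševčovič [5], where the jump reacts to the current holding. For exponential utility with exogenous unhedgeable jumps, see Becherer [3].

Section 2 gives the formulation. Section 3 proves the lower bound, and Section 4 proves the upper bound and completeness. Section 5 returns to the example of [11], and Section 6 concludes.

## 2 Problem and settings

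The filtration $(\mathcal F_t)_{t\le T}$ is the augmented filtration of a Brownian motion $W$ and an independent Poisson random measure $N$ on $[0,T]\times\Gamma$. Here $\Gamma\subset\mathbb R\setminus\{0\}$ is a Borel set. The intensity of $N$ is $m(d\ell)dt$, where $m$ is $\sigma$-finite, and $\tilde N$ is the compensated measure.

We write $\mathcal S^2$, $\mathcal M^2$ and $\mathcal L^2_m$ for the usual $L^2$ spaces of càdlàg adapted processes, predictable $W$-integrands and predictable $\tilde N$-integrands. Every square-integrable martingale is a constant plus stochastic integrals with unique integrands in $\mathcal M^2$ and $\mathcal L^2_m$.

The following assumptions hold throughout.

$\mathbf H_1$: The coefficients are constants, with $T,\rho,\sigma,c,\theta>0$, $\lambda\ge0$, $d\in\mathbb R$ and $\iota\in\{0,1\}$.

$\mathbf H_2$: $\eta\neq0$, and $\gamma$ is a nonzero element of $L^2(m)\cap L^\infty(m)$.

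**Definition 2.1.** A solution of (1.1) is a quadruple $(x,y,z,r)\in\mathcal S^2\times\mathcal S^2\times\mathcal M^2\times\mathcal L_m^2$ that satisfies (1.1), with $j:=v(\gamma+\eta r)\in\mathcal L^2_m$. A real predictable process $v$ is *admissible*, written $v\in\mathcal U$, if $\mathbb E\sup_t v_t^2<\infty$ and (1.1) has exactly one solution. Its cost is
$$J(v)=\mathbb E\,e^{-\theta x_T}\in(0,\infty].$$

Changing the signs of $x,y,z,r,v,d,\eta$ preserves (1.1), so the criterion $\mathbb E e^{\theta x_T}$ is covered as well.

**Notation 2.1.** Put $\varsigma=2\iota-1$, $\bar d=e^{-cT}d$, $\phi(u)=e^{-u}-1+u$, and
$$
\alpha(t)=e^{-c(T-t)},\qquad k(t)=\frac{c}{c+\lambda}\big(1-e^{-(c+\lambda)(T-t)}\big),
$$
$$
\beta(t)=\rho e^{-\lambda t}|\iota-k(t)|,\qquad g(t,\ell)=\varsigma e^{-\lambda t}\gamma(\ell)/\eta .
$$
The function $k$ decreases strictly from $k(0)<1$ to $k(T)=0$, so $\beta>0$ on $[0,T)$. We abbreviate $\int_0^T\!\int_\Gamma f\,m(d\ell)dt$ to $\iint f$. The letter $C$ denotes constants that may change from line to line. The gains are
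$$
G_{t_0,t_1}(v,j)=\int_{t_0}^{t_1}\alpha v\,(\rho\,dt+\sigma\,dW)+\int_{t_0}^{t_1}\!\!\int_\Gamma\alpha j\,\tilde N(dt,d\ell).
$$
The forward equation then reads $\alpha(t)x_t=\bar d+G_{0,t}(v,j)$.

For $v\in\mathcal M^2$, define the *promise*
$$
h^v_t=\mathbb E\Big[\int_t^T\beta v\,ds\,\Big|\,\mathcal F_t\Big].
$$
Let $q^v$ and $n^v$ be the $W$- and $\tilde N$-integrands of the martingale $h^v+\int_0^\cdot\beta v\,ds$.

**Proposition 2.1.** *Let $v$ be predictable with $\mathbb E\sup_t v_t^2<\infty$. Every solution of (1.1) satisfies*
$$
y=kx-\varsigma e^{\lambda t}h^v,\qquad r=kj-\varsigma e^{\lambda t}n^v,\tag{2.1}
$$
*and, with $n=n^v$,*
$$
(1-\eta kv)\,j=\varsigma\eta e^{\lambda t}\,v\,(g-n).\tag{2.2}
$$
*Conversely, suppose that $\eta kv\ne1$ a.e. and that some $j\in\mathcal L^2_m$ satisfies (2.2) with $n=n^v$. Then $v$ is admissible, and $j$ is the jump integrand of $x$.*

**Proof.** We have $k'=(c+\lambda)k-c$. By Itô's formula, $\varsigma e^{-\lambda t}(kx-y)$ has drift $-\beta v$ and a square-integrable martingale part. It vanishes at $T$, so it equals $h^v$. Comparing jump integrands gives (2.1), and substituting in $j=v(\gamma+\eta r)$ gives (2.2).

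Conversely, define $x$ by $\alpha x=\bar d+G_{0,\cdot}(v,j)$, define $y$ and $r$ by (2.1), and put $z=k\sigma v-\varsigma e^{\lambda t}q^v$. The same computation shows that this is a solution. It is unique because (2.2) determines $j$. ∎

Our benchmark is the system without its $\tilde N$-integrals, whose optimum is classical [15]. Let
$$
\mu=\rho/\sigma,\qquad Z_t=e^{-\mu W_t-\mu^2t/2},\qquad d\mathbb Q=Z_T\,d\mathbb P .
$$
Under $\mathbb Q$, the process $W_t+\mu t$ is a Brownian motion, and $N$ keeps its law. Let $(x^*,y^*)$ be the jump-free solution for the control
$$
v^*_t=\frac{\rho}{\theta\sigma^2\alpha(t)} .
$$
Then $x_T^*=\bar d+\frac\mu\theta(W_T+\mu T)$, so
$$
e^{-\theta x_T^*}=J^*Z_T,\qquad J^*:=e^{-\theta\bar d-\mu^2T/2}.\tag{2.3}
$$

**Definition 2.2.** The *reserve* of $v\in\mathcal U$ is
$$
R(v)=\varsigma(y_0^*-y_0)=h^v_0-\int_0^T\beta v^*dt .
$$
The *cost of the jumps* at reserve $R$ is
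$$
\Pi(R)=\inf\{J(v)/J^*-1:\ v\in\mathcal U,\ R(v)=R\}.
$$

Since $y_0$ is deterministic, $\Pi$ determines the value for any initial cost $\Psi$:
$$
\inf_{v\in\mathcal U}\mathbb E\,e^{\theta(-x_T+\Psi(y_0))}=J^*\inf_{R}\,e^{\theta\Psi(y_0^*-\varsigma R)}\big(1+\Pi(R)\big).
$$
We shall compare $\Pi$ with the mean-square deficit
$$
\mathcal D(R)=\mathbb E\big[((R+A_T)^-)^2\big],\qquad A_t=\int_0^t\!\!\int_\Gamma g\,\tilde N(ds,d\ell).
$$

## 3 Necessary conditions and auxiliary process

For $v\in\mathcal U$, put $\varepsilon(v)=J(v)/J^*-1$ and
$$
X_t=\theta\alpha(t)(x_t-x^*_t)=\theta\, G_{0,t}(v-v^*,j).
$$

**Lemma 3.1.** *We have $\varepsilon(v)=\mathbb E_{\mathbb Q}\phi(X_T)\ge0$. Let $\tau=\inf\{t:|X_t|>1\}$. There is a constant $C$, independent of $v$, such that*
$$
\sup_t\mathbb E_{\mathbb Q}\phi(X_t)+\mathbb Q(\tau\le T)+\mathbb E_{\mathbb Q}\int_0^{\tau\wedge T}\Big[(v-v^*)^2+\int_\Gamma (j^2\wedge1)\,dm\Big]dt\le C\varepsilon(v).
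$$

**Proof.** The process $X$ is a local $\mathbb Q$-martingale, and $\sup_t|X_t|\in L^2(\mathbb P)\subset L^1(\mathbb Q)$. It is therefore a $\mathbb Q$-martingale, and (2.3) gives
$$J(v)/J^*=\mathbb E_{\mathbb Q}e^{-X_T}=1+\mathbb E_{\mathbb Q}\phi(X_T).$$

Assume $\varepsilon(v)<\infty$. Then $\phi(X)$ is a nonnegative $\mathbb Q$-submartingale, and $\phi(X_\tau)\ge e^{-1}$ on $\{\tau\le T\}$. This bounds the first two terms.

For the third, note that $\phi(u+w)-\phi(u)-\phi'(u)w=e^{-u}\phi(w)$. Up to time $\tau$ we have $|X_-|\le1$, so the stopped integral $\int\phi'(X_-)dX$ is a $\mathbb Q$-martingale. Itô's formula gives
$$
\varepsilon(v)\ge\mathbb E_{\mathbb Q}\phi(X_{\tau\wedge T})
=\mathbb E_{\mathbb Q}\int_0^{\tau\wedge T}e^{-X_{t-}}\Big[\tfrac12\theta^2\alpha^2\sigma^2(v-v^*)^2+\int_\Gamma\phi(\theta\alpha j)\,dm\Big]dt .
$$
We conclude with the inequality $u^2\wedge1\le C\phi(u)$. ∎

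The next lemma shows that a martingale whose jumps are close to $g$ cannot avoid the deficit of $R+A$. The error is truncated at $g^2$, which matters because (2.2) says nothing about $n$ where $v=0$.

**Lemma 3.2.** *Let $S$ be a square-integrable $\mathbb P$-martingale with $S_0=R$ and jump integrand $w$. Then*
$$
\mathcal D(R)\le2\,\mathbb E(S_T^-)^2+2\,\mathbb E\iint\big((w-g)^2\wedge g^2\big).
$$

**Proof.** Let $I=\{|w-g|\le|g|\}$, and put
$$
M=\int_0^\cdot\!\!\int_\Gamma 1_I(w-g)\,\tilde N(dt,d\ell),\qquad S'=S-M .
$$
The jump integrand $w'$ of $S'$ equals $g$ on $I$. Let $q$ be its Brownian integrand.

Let $f$ be the convolution of $u\mapsto(u^-)^2$ with a centered Gaussian law of variance $\delta^2$. Then $f$ is smooth, $0\le f''\le2$, and $|f(u)-(u^-)^2|\le\delta^2$. The function $F(t,u)=\mathbb Ef(u+A_T-A_t)$ is of class $C^{1,2}$, with $0\le F_{uu}\le2$. Hence
$$
B(t,u,a):=F(t,u+a)-F(t,u)-F_u(t,u)a\in[0,a^2].
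$$
Since $A$ has independent increments, $\partial_tF+\int_\Gamma B(t,u,g(t,\ell))\,m(d\ell)=0$.

The derivative $F_u$ has linear growth, so $\int F_u(t,S'_{t-})\,dS'$ is a martingale. By Itô's formula,
$$
\begin{aligned}
\mathbb Ef(S'_T)-F(0,R)&=\tfrac12\,\mathbb E\int_0^TF_{uu}q^2dt+\mathbb E\iint\big[B(t,S'_{t-},w')-B(t,S'_{t-},g)\big]\\
&\ge-\mathbb E\iint1_{I^c}\,g^2 .
\end{aligned}
$$
Let $\delta\to0$. The result follows from $((S_T')^-)^2\le2(S_T^-)^2+2M_T^2$ and $\mathbb EM_T^2=\mathbb E\iint1_I(w-g)^2$. ∎

**Theorem 3.1 (Lower bound on the cost of the jumps).** *For every $\kappa\in(0,1)$ there is a constant $C$ such that*
$$
\mathcal D(R)\le C\,\Pi(R)^\kappa\qquad\text{for all }R\in\mathbb R .
$$
*Moreover, $J(v)>J^*$ for every $v\in\mathcal U$.*

**Proof.** Let $v\in\mathcal U$ have reserve $R$ and $\varepsilon:=\varepsilon(v)<\infty$. Since $1/Z_T$ has all moments under $\mathbb Q$, Hölder's inequality gives
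$$
\mathbb E\,Y^\kappa\le C\,(\mathbb E_{\mathbb Q}Y)^\kappa\qquad\text{for every }Y\ge0.\tag{3.1}
$$

Put $c_0=c$ and $c_1=\lambda$, and introduce the auxiliary process
$$
S_t=\varsigma e^{-\lambda t}\big[\iota(x_t-x_t^*)-(y_t-y_t^*)\big]+c_\iota\int_0^te^{-\lambda s}(x_s-x_s^*)\,ds .
$$
By (1.1), its drift is zero for both values of $\iota$. It is thus a square-integrable martingale, with $S_0=R$ and jump integrand $w=\varsigma e^{-\lambda t}(\iota j-r)$. We estimate the two terms in Lemma 3.2.

*The terminal term.* Since $y_T=y_T^*=0$ and $\iota,c_\iota\ge0$,
$$
S_T^-\le C\Big(X_T^-+\int_0^TX_t^-dt\Big).
$$
We also have $(u^-)^{2/\kappa}\le C\phi(u)$ for all real $u$. By (3.1) and Lemma 3.1, $\mathbb E(X_t^-)^2\le C\varepsilon^\kappa$ uniformly in $t$. Hence $\mathbb E(S_T^-)^2\le C\varepsilon^\kappa$.

*The jump term.* Where $v\ne0$ we have $r=j/(\eta v)-\gamma/\eta$, so
$$
w-g=\varsigma e^{-\lambda t}\Big(\iota-\frac1{\eta v}\Big)j .
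$$
Let $\underline v=\min_tv_t^*>0$. If $|v-v^*|\le\underline v/2$, then $|w-g|\le C|j|$. Otherwise $g^2\le Cg^2(v-v^*)^2$. Since $g$ is bounded, in both cases
$$
(w-g)^2\wedge g^2\le C\big[(j^2\wedge1)+\gamma^2(v-v^*)^2\big].
$$

The variable $Y=\iint((w-g)^2\wedge g^2)$ is bounded by the constant $\iint g^2$. Use this bound on $\{\tau\le T\}$ and the last display on $\{\tau>T\}$. Lemma 3.1 then gives $\mathbb E_{\mathbb Q}Y\le C\varepsilon$. By (3.1), $\mathbb EY\le C\,\mathbb EY^\kappa\le C\varepsilon^\kappa$.

Lemma 3.2 now yields $\mathcal D(R)\le C\varepsilon^\kappa$, and we take the infimum over $v$.

Finally, suppose $\varepsilon(v)=0$. Lemma 3.1 gives $v=v^*$ and $j=0$. Since $v^*$ is deterministic, $n^v=0$. Then (2.2) forces $v^*\gamma=0$, contradicting $(\mathbf H_2)$. ∎

## 4 Risk-sensitive sufficient conditions

We now run the promise forward in time and ask only that it end up nonnegative.

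**Definition 4.1.** A *plan* consists of a number $h_0$ and predictable processes $v,j,n$ such that:

1. $v$ is bounded, and $|j|+|n|\le\chi$ for some deterministic $\chi\in L^2(m)\cap L^\infty(m)$;
2. $\eta kv\ne1$ a.e., and (2.2) holds;
3. the process $h_t=h_0-\int_0^t\beta v\,ds+\int_0^t\!\int_\Gamma n\,\tilde N(ds,d\ell)$ satisfies $h_T\ge0$.

The *wealth* of the plan is $\bar x=\bar d+G_{0,T}(v,j)$.

We use two elementary estimates. First, let $|v|\le K$ and $|j|\le\chi$, with $\chi$ as above. The exponential supermartingale gives, for every real $p$ and $t_0\le t_1$,
$$
\mathbb E\big[e^{pG_{t_0,t_1}(v,j)}\,\big|\,\mathcal F_{t_0}\big]\le C(p,K,\chi).\tag{4.1}
$$
The same bound holds under $\mathbb Q$. For the same reason, the variables $h_t$ of a plan have all exponential moments.

Second, where $n=0$, relation (2.2) reads $j=v\gamma/(1-\eta kv)$. Consequently, for $t\le t_2<T$,
$$
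n=0\ \text{ and }\ |v|\ge\frac{2}{|\eta|k(t_2)}\quad\Longrightarrow\quad \eta kv\neq1\ \text{ and }\ |j|\le\frac{2|\gamma|}{|\eta|k(t_2)} .\tag{4.2}
$$
Thus arbitrarily large positions carry a bounded jump exposure.

**Lemma 4.1 (Relaxation of the terminal condition).** *For every plan and every $\epsilon>0$, there is $\hat v\in\mathcal U$ with $h^{\hat v}_0=h_0$ whose terminal wealth $\hat x_T$ satisfies*
$$
\mathbb E\big|e^{-\theta\hat x_T}-e^{-\theta\bar x}\big|<\epsilon .
$$

**Proof.** Let $|v|\le K$. Take $t_0<T$ so close to $T$ that $|\eta|kK\le\frac12$ on $[t_0,T]$. We follow the plan until $t_0$, and then deliver the outstanding promise $h_{t_0}$.

*Step 1: a negative promise.* Since $h_T\ge0$,
$$
h_{t_0}\ge\mathbb E\Big[\int_{t_0}^T\beta v\,dt\,\Big|\,\mathcal F_{t_0}\Big]\ge-K\int_{t_0}^T\beta\,dt .
$$
Put
$$
v'=-h_{t_0}^-\Big/\int_{t_0}^T\beta\,dt\ \in[-K,0],\qquad j'=\frac{v'\gamma}{1-\eta kv'} .
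$$
Then $|j'|\le2K|\gamma|$ on $[t_0,T]$. Define
$$
x'=\bar d+G_{0,t_0}(v,j)+G_{t_0,T}(v',j').
$$
As $t_0\uparrow T$, we have $x'\to\bar x$ in $L^2$, and $\mathbb Ee^{-2\theta x'}$ stays bounded by (4.1). We can therefore fix $t_0$ such that $\mathbb E|e^{-\theta x'}-e^{-\theta\bar x}|<\epsilon/2$.

*Step 2: a positive promise.* Put $\zeta=h_{t_0}^+$. Fix $t_0<t_1<t_2<T$ and $\bar v=2/(|\eta|k(t_2))$. For $a>0$, let
$$
d\mathcal E_t=(\rho a-c)\mathcal E_t\,dt+\sigma a\,\mathcal E_t\,dW_t,\qquad\mathcal E_{t_1}=1,
$$
and put
$$
\Lambda=\bar v\int_{t_1}^{t_2}\beta\,dt,\qquad\Lambda_a=a\int_{t_1}^{t_2}\beta(t)e^{(\rho a-c)(t-t_1)}dt .
$$
Since $\rho>0$, we have $\Lambda_a\to\infty$ as $a\to\infty$. Take $a$ so large that $\Lambda_a\ge1$.

Let $U$ be a function of $W_{t_1}-W_{t_0}$ that is uniformly distributed on $(0,1)$, and set
$$
B=\Big\{U<\frac{\zeta}{\Lambda+(1+\zeta)\Lambda_a}\Big\}.
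$$
Then $B\in\mathcal F_{t_1}$, $\mathbb P(B\,|\,\mathcal F_{t_0})\le1/\Lambda_a$, and $v'=0$ on $B$. Define
$$
\hat v=v\,1_{[0,t_0]}+v'\,1_{(t_0,T]}+1_B\big(\bar v+a(1+\zeta)\mathcal E\big)1_{(t_1,t_2]} .
$$

*Step 3: admissibility.* The variable $\zeta\in L^2$ is independent of $\mathcal E$, so $\mathbb E\sup_t\hat v_t^2<\infty$. Conditioning first on $\mathcal F_{t_1}$, we obtain
$$
h^{\hat v}_{t_0}=-h_{t_0}^-+\mathbb P(B\,|\,\mathcal F_{t_0})\big(\Lambda+(1+\zeta)\Lambda_a\big)=h_{t_0}.
$$
It follows that $h^{\hat v}=h$ and $n^{\hat v}=n$ on $[0,t_0]$.

The variable $\int_{t_0}^T\beta\hat v\,dt$ is measurable with respect to $\mathcal F_{t_0}\vee\sigma(W)$, so $n^{\hat v}=0$ on $(t_0,T]$. Hence (2.2) for $\hat v$ has a solution $\hat j$, described as follows:

* $\hat j=j$ on $[0,t_0]$;
* $|\hat j|\le\bar v|\gamma|$ on $B\times(t_1,t_2]$, by (4.2);
* $\hat j=j'$ elsewhere.

In each region $\eta k\hat v\ne1$ a.e. Proposition 2.1 gives $\hat v\in\mathcal U$.

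*Step 4: the cost.* Since $d(\alpha\mathcal E)=\alpha a\mathcal E(\rho\,dt+\sigma\,dW)$,
$$
\hat x_T=x'+1_B(1+\zeta)\big(\alpha(t_2)\mathcal E_{t_2}-\alpha(t_1)\big)+G_{t_1,t_2}(\bar v1_B,\hat j1_B).
$$
Thus $\hat x_T=x'$ outside $B$. On $B$, the middle term is at least $-(1+\zeta)$, and $x'$ equals the $\mathcal F_{t_0}$-measurable variable $x''=\bar d+G_{0,t_0}(v,j)$.

Apply (4.1) to the last term, with a constant that does not depend on $a$. We get
$$
\mathbb E\big|e^{-\theta\hat x_T}-e^{-\theta x'}\big|\le C\,\mathbb E\big[1_Be^{\theta(\zeta-x'')}\big]\le\frac C{\Lambda_a}\,\mathbb E\,e^{\theta(\zeta-x'')} .
$$
The last expectation is finite, so the right side is below $\epsilon/2$ for large $a$. ∎

**Theorem 4.1 (Upper bound on the cost of the jumps).** *For every $\kappa\in(0,1)$ there is a constant $C$ such that*
$$
\Pi(R)\le C\,\mathcal D(R)^\kappa\qquad\text{for all }R\ge0 .
$$

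**Proof.** Let $Y_t=\mathbb E[(R+A_T)^-|\mathcal F_t]$. Then $R+A+Y\ge0$ and $\mathbb EY_T^2=\mathcal D(R)$. Since $Y_T$ depends only on $N$, we can write
$$Y=Y_0+\int_0^\cdot\!\!\int_\Gamma b\,\tilde N(dt,d\ell).$$
Also $Y_t=H(t,R+A_t)$, where $H(t,u)=\mathbb E(u+A_T-A_t)^-$ is continuous and $1$-Lipschitz in $u$. Hence $|\Delta Y|\le|\Delta A|$, and we may take $|b|\le|g|$.

Fix $0<t_1<t_2<T$ such that $|\eta|k(v^*+1)\le\frac12$ on $[t_1,T]$. Put
$$
\delta=\int_{t_1}^T\beta\,dt,\qquad\tau=\inf\{t:Y_t>\delta\},\qquad\Omega_0=\{\tau>t_1\}.
$$
Because $R\ge0$, on $\Omega_0^c$ we have $Y_\tau\le M:=\mathbb EA_T^-+\delta+\|g\|_\infty$. Choose a constant $\bar v\ge2/(|\eta|k(t_2))$ with $\bar v\int_{t_1}^{t_2}\beta\,dt\ge M$. None of $t_1,t_2,\delta,M,\bar v$ depends on $R$.

Set $h_0=R+\int_0^T\beta v^*dt$ and
$$
(v,n)=\begin{cases}
(v^*,\ g)&\text{on }[0,\tau\wedge t_1],\\
(v^*-Y_{t_1}/\delta,\ g+b)&\text{on }\Omega_0\times(t_1,T],\\
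(-\bar v,\ 0)&\text{on }\Omega_0^c\times(t_1,t_2],\\
(0,\ 0)&\text{elsewhere.}
\end{cases}
$$
Define $j$ by (2.2). In the first region, $\eta kv^*=1$ at no more than one time, because $kv^*$ is strictly decreasing. There and in the last region, $j=0$. In the second region $|\eta kv|\le\frac12$, so $|j|\le C|b|$. In the third, (4.2) gives $|j|\le C|\gamma|$.

On $\Omega_0$,
$$h_T=R+Y_{t_1}+A_T+(Y_T-Y_{t_1})=R+A_T+Y_T\ge0 .$$
On $\Omega_0^c$,
$$h_T\ge R+A_\tau+M\ge R+A_\tau+Y_\tau\ge0 .$$
We have therefore defined a plan.

Put $X=\theta(\bar x-x^*_T)=\theta G_{0,T}(v-v^*,j)$, which has mean zero under $\mathbb Q$. The processes $v$ and $j$ depend only on $N$, whose law is the same under $\mathbb P$ and $\mathbb Q$. The Itô isometry and Doob's inequality give
$$
\mathbb E_{\mathbb Q}X^2\le C\Big(\mathbb P(\Omega_0^c)+\mathbb EY_{t_1}^2+\mathbb E\iint b^2\Big)\le C\,\mathcal D(R).
$$
By (4.1), each exponential moment of $|X|$ under $\mathbb Q$ is bounded uniformly in $R\ge0$. Since $\phi(u)\le C|u|^{2\kappa}e^{2|u|}$, Hölder's inequality and (2.3) give
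$$
\mathbb Ee^{-\theta\bar x}/J^*-1=\mathbb E_{\mathbb Q}\phi(X)\le C(\mathbb E_{\mathbb Q}X^2)^\kappa\le C\,\mathcal D(R)^\kappa .
$$
Lemma 4.1 approximates this cost by admissible controls with reserve $R$. ∎

**Corollary 4.1 (Necessary and sufficient condition).**

1. *$\Pi(R)=0$ if and only if $\varsigma\eta\gamma\ge0$ $m$-a.e., $\gamma\in L^1(m)$, and*
$$
R\ge R^*:=\frac1{|\eta|}\int_\Gamma|\gamma|\,dm\int_0^Te^{-\lambda t}dt .
$$
*In that case there is no optimal control with reserve $R$.*
2. *In all cases, $\Pi(R)\to0$ as $R\to\infty$.*
3. *If $b_0:=\operatorname{ess\,sup}_m(-\varsigma\gamma/\eta)>0$, then $\log\Pi(R)\sim-b_0^{-1}R\log R$ as $R\to\infty$.*

**Proof.** (1) Since $\mathbb EA_T=0$, the equality $\mathcal D(R)=0$ forces $R\ge0$. By Theorems 3.1 and 4.1, $\Pi(R)=0$ is therefore equivalent to $\mathcal D(R)=0$, that is, to $R\ge\operatorname{ess\,sup}(-A_T)$. Now
$$
\operatorname{ess\,sup}(-A_T)=\lim_{p\to\infty}\frac1p\log\mathbb Ee^{-pA_T}=\lim_{p\to\infty}\iint\frac{\phi(pg)}p .
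$$
The integrand increases to $g$ where $g\ge0$, and to $+\infty$ where $g<0$. This gives the condition. Non-attainment is the last assertion of Theorem 3.1.

(2) This follows from Theorem 4.1, because $\mathcal D(R)\to0$.

(3) Since $\kappa$ is arbitrary, it suffices to prove the claim for $\mathcal D$. Fix $\epsilon\in(0,1)$. For $p\ge1$ we have $(u^-)^2\le2e^{-pu}$ and $\phi(pg)\le p^2g^2e^{pb_0}$. Hence
$$
\log\mathcal D(R)\le\log2-pR+Cp^2e^{pb_0}.
$$
The choice $p=(1-\epsilon)b_0^{-1}\log R$ gives the upper estimate.

For the lower estimate, the set $I=\{g\le-(1-\epsilon)b_0\}\subset[0,T]\times\Gamma$ has finite positive intensity. We have $A_T\le-(1-\epsilon)b_0N(I)+C+A'$, where $A'$ is centered and independent of $N(I)$. Therefore
$$
\mathcal D(R)\ge\mathbb P(A'\le0)\;\mathbb P\big((1-\epsilon)b_0N(I)\ge R+C+1\big).
$$
The first factor is positive, and $\log\mathbb P(N(I)\ge u)\sim-u\log u$. Let $\epsilon\to0$. ∎

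When $y_0$ is free, the investor can also create any exposure to the jumps.

**Theorem 4.2 (Approximate completeness).** *Let $\Xi\in L^1(\mathcal F_T,\mathbb Q)$ satisfy $\mathbb E_{\mathbb Q}\Xi=\bar d$ and $\mathbb Ee^{-\theta\Xi}<\infty$. There are admissible controls whose terminal wealths satisfy $e^{-\theta x^i_T}\to e^{-\theta\Xi}$ in $L^1(\mathbb P)$. Consequently, for every bounded $\mathcal F_T$-measurable liability $\xi$,*
$$
\inf_{v\in\mathcal U}\mathbb E\,e^{\theta(\xi-x_T)}=J^*\,e^{\theta\,\mathbb E_{\mathbb Q}\xi}.\tag{4.3}
$$

**Proof.** Truncate $\Xi$ at levels $\pm L$, and add the constant that restores its $\mathbb Q$-mean. These constants tend to zero as $L\to\infty$. By dominated convergence, it suffices to treat bounded $\Xi$, say $|\Xi|\le K$. By Lemma 4.1, it then suffices to find plans whose wealths are uniformly bounded and converge to $\Xi$ in probability.

Martingale representation under $\mathbb Q$ gives
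$$
M_t:=\mathbb E_{\mathbb Q}[\Xi\,|\,\mathcal F_t]=\bar d+G_{0,t}(v,j),
$$
with $v$ and $j$ square-integrable under $\mathbb Q$. Since $|M|\le K$, we may take $|\alpha j|\le2K$.

Choose predictable processes $v^i\to v$ in $L^2(dt\otimes\mathbb Q)$, each taking finitely many values, all of them nonzero. Put $j^i=j1_{\Gamma_i}$, where $\Gamma_i\uparrow\Gamma$ and $m(\Gamma_i)<\infty$. By Doob's inequality, $M^i=\bar d+G_{0,\cdot}(v^i,j^i)$ converges to $M$ uniformly in probability.

Relation (2.2) holds for $(v^i,j^i)$ with
$$
n^i=g-\varsigma e^{-\lambda t}\,\frac{1-\eta kv^i}{\eta v^i}\,j^i .
$$
We have $|j^i|+|n^i|\le\chi_i$ for some $\chi_i\in L^2(m)\cap L^\infty(m)$. Also $\eta kv^i\ne1$ outside finitely many times, since $k$ is strictly decreasing.

Let $h^i$ be the process in Definition 4.1 built from $(v^i,n^i)$. Choose $h^i_0>\|\chi_i\|_\infty$ so large that $\mathbb P(\inf_th^i_t\le\|\chi_i\|_\infty)\le1/i$. Put
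$$
\tau_i=\inf\{t:\ |M^i_t|>K+1\ \text{ or }\ h^i_t<\|\chi_i\|_\infty\},
$$
and replace $v^i,j^i,n^i$ by zero after $\tau_i$. The jumps of $h^i$ are bounded by $\|\chi_i\|_\infty$, so $h^i_{\tau_i\wedge T}\ge0$ and we have a plan. Its wealth $M^i_{\tau_i\wedge T}$ is bounded by $3K+1$. It converges to $\Xi$ in probability, because $\mathbb P(\tau_i\le T)\to0$.

For (4.3), relation (2.3) and Jensen's inequality give, for every $v\in\mathcal U$,
$$
\mathbb Ee^{\theta(\xi-x_T)}=J^*\,\mathbb E_{\mathbb Q}e^{\theta\xi-X_T}\ge J^*e^{\theta\mathbb E_{\mathbb Q}\xi}.
$$
The first part, applied to $\Xi=x_T^*+\xi-\mathbb E_{\mathbb Q}\xi$, shows that this bound is the infimum. ∎

**Remark 4.1.** If $\xi$ depends only on $N$, then $\mathbb E_{\mathbb Q}\xi=\mathbb E\xi$. A bounded pure insurance liability is thus valued at its mean, with no risk loading, whatever $\theta$ is.

**Remark 4.2.** The value is discontinuous at $\eta=0$. For every $\eta\ne0$, (4.3) gives $\inf J=J^*$. For $\eta=0$, Lemma 3.1 still holds, with $j=v\gamma$. Its integrand $(v-v^*)^2+\int_\Gamma(v^2\gamma^2\wedge1)\,dm$ is then bounded below by a positive constant, so $\inf J>J^*$.

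## 5 Example: Mean-Variance (Cash-flow)

Take the system of [11, Section 5], with $\iota=\eta=1$, $\gamma\equiv1$ and $0<m(\Gamma)<\infty$. If $T_1,T_2,\dots$ are the jump times, then
$$
R^*=m(\Gamma)\int_0^Te^{-\lambda t}dt,\qquad R+A_T=R-R^*+\sum_{T_i\le T}e^{-\lambda T_i}.
$$
By Corollary 4.1, the jumps are costless for $J$ exactly when the prescribed value satisfies $y_0\le y_0^*-R^*$.

For $0<R^*-R\le e^{-\lambda T}$, a deficit occurs only if there is no jump. Hence $\mathcal D(R)=e^{-m(\Gamma)T}(R^*-R)^2$, and Theorems 3.1 and 4.1 give
$$
\Pi(R)=(R^*-R)^{2+o(1)}\qquad\text{as }R\uparrow R^* .
$$

In [11], the exponential criterion is replaced by a mean-variance expansion. The next two theorems show that this replacement changes the nature of the problem. They hold for all $\gamma$ and $\eta$ satisfying $(\mathbf H_2)$. Put
$$
\mathcal V(v)=-\mathbb Ex_T+\frac\theta2\operatorname{Var}(x_T),\qquad\mathcal V^*=-\bar d-\frac{e^{\mu^2T}-1}{2\theta}.
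$$

**Theorem 5.1.** *The minimum of $\mathcal V$ in the jump-free system is $\mathcal V^*$. For system (1.1), with $y_0$ free, $\inf_{v\in\mathcal U}\mathcal V(v)>\mathcal V^*$.*

**Proof.** Let $x^\circ_T=\bar d+(e^{\mu^2T}-Z_T)/\theta$. This is the jump-free terminal wealth of the positive, $W$-adapted control
$$
v^\circ_t=\frac{\mu e^{\mu^2(T-t)}Z_t}{\theta\sigma\alpha(t)} .
$$
With or without jumps, $\mathbb E[Z_Tx_T]=\bar d$. Completing the square gives
$$
\mathcal V(v)=\mathcal V^*+\frac\theta2\operatorname{Var}(x_T-x_T^\circ),
$$
which proves the first assertion.

Suppose that $\mathcal V(v^i)\to\mathcal V^*$ for some $v^i\in\mathcal U$. Since $\mathbb E[Z_T(x^i_T-x_T^\circ)]=0$, convergence of the variances implies $x_T^i\to x_T^\circ$ in $L^2$.

The process $G_{0,\cdot}(v^i-v^\circ,j^i)$ solves a linear backward equation with terminal value $x^i_T-x^\circ_T$, whose drift is $\mu$ times its Brownian integrand. For such an equation, the $L^2$ norms of both integrands are bounded by a constant times the $L^2$ norm of the terminal value [2]. Hence $v^i\to v^\circ$ in $\mathcal M^2$ and $j^i\to0$ in $\mathcal L_m^2$.

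By the Itô isometry, $n^{v^i}\to n^{v^\circ}=0$, so (2.1) gives $r^i\to0$ in $\mathcal L^2_m$. Pass to the limit in $j^i=v^i(\gamma+\eta r^i)$ along an a.e. convergent subsequence. We obtain $v^\circ\gamma=0$, contradicting $(\mathbf H_2)$. ∎

The functional expanded in [11] is $\mathbb E\exp\{\theta(x_T+y_0)\}$. The quadratic expression that replaces it there is bounded below, but the logarithm of the functional itself is not.

**Theorem 5.2.** *Let $\iota=1$ and $\lambda>0$. For every real $\vartheta\ne0$,*
$$
\inf_{v\in\mathcal U}\mathbb E\exp\{\vartheta(x_T+y_0)\}=0 .
$$
*In particular, this problem has no optimal control.*

**Proof.** Let $s_0$ be the sign of $\vartheta$, and put $t_2=T/2$ and $\bar v=2/(|\eta|k(t_2))$. For $a,L>0$, define
$$
d\mathcal E_t=-(\rho a+c)\mathcal E_t\,dt-\sigma a\,\mathcal E_t\,dW_t,\quad\mathcal E_0=1,\qquad v=s_0(\bar v+La\mathcal E)1_{[0,t_2]} .
$$
This control is $W$-adapted, so $n^v=0$. By (4.2) and Proposition 2.1, it is admissible and $|j|\le\bar v|\gamma|$.

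Since $d(\alpha\mathcal E)=-\alpha a\mathcal E(\rho\,dt+\sigma\,dW)$ and $\mathcal E>0$,
$$
s_0x_T\le s_0\bar d+Le^{-cT}+G_{0,t_2}(\bar v,s_0j).
$$
By (2.1),
$$
s_0y_0\le|d|-L\Lambda_a',\qquad\Lambda_a':=a\int_0^{t_2}\beta(t)e^{-(\rho a+c)t}dt .
$$
As $a\to\infty$,
$$
\Lambda'_a\to\frac{\beta(0)}\rho=\frac{\lambda+ce^{-(c+\lambda)T}}{c+\lambda}>e^{-cT},
$$
by strict convexity of the exponential. Fix $a$ with $\Lambda'_a>e^{-cT}$. By (4.1),
$$
\mathbb E\exp\{\vartheta(x_T+y_0)\}\le C\exp\{-|\vartheta|L(\Lambda'_a-e^{-cT})\},
$$
with $C$ independent of $L$. Let $L\to\infty$. ∎

**Remark 5.1.** The same argument works in the jump-free system. The role of the coupling is to keep the jump exposure bounded as $L$ grows, so that the jumps cannot restore a positive infimum.

## 6 Conclusion and Remarks

There are two main results for system (1.1) under $(\mathbf H_1)$ and $(\mathbf H_2)$. The first, Theorems 3.1 and 4.1, compares the cost of the jumps at a nonnegative reserve with the deficit of the uncontrolled process $R+A$. It gives the necessary and sufficient condition of Corollary 4.1. The second, Theorem 4.2, shows that an arbitrarily weak coupling makes the market approximately complete when $y_0$ is free.

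Necessary maximum principles such as those in [11, 14] start from an optimal control. They cannot detect these effects, because no optimal control exists when the jumps are costless. Compared with [10], the new point is that the coupling turns a cheap change of conditional means into a hedge of jumps that could not otherwise be hedged.

The constructions use commitment to a control on all of $[0,T]$, unbounded leverage, and valuation of the cash flow under $\mathbb P$. We make no claim for models without these features. We also do not determine $\Pi$ beyond the exponent $\kappa<1$, or its constant at the threshold.

## References

[1] F. Armerin, *Aspects of cash flow valuation*, PhD thesis, KTH, Stockholm, 2004.

[2] G. Barles, R. Buckdahn and E. Pardoux, Backward stochastic differential equations and integral-partial differential equations, *Stochastics Stochastics Rep.* 60 (1997), 57–83.

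[3] D. Becherer, Bounded solutions to backward SDEs with jumps for utility optimization and indifference hedging, *Ann. Appl. Probab.* 16 (2006), 2027–2054.

[4] N. Bellamy and M. Jeanblanc, Incompleteness of markets driven by a mixed diffusion, *Finance Stoch.* 4 (2000), 209–222.

[5] J. M. T. S. Cruz and D. Ševčovič, Option pricing in illiquid markets with jumps, arXiv:1901.06467.

[6] J. Cvitanić and J. Ma, Hedging options for a large investor and forward-backward SDE's, *Ann. Appl. Probab.* 6 (1996), 370–398.

[7] B. Djehiche, H. Tembine and R. Tempone, A stochastic maximum principle for risk-sensitive mean-field type control, *IEEE Trans. Automat. Control* 60 (2015), 2640–2649.

[8] N. El Karoui, M. Jeanblanc-Picqué and S. E. Shreve, Robustness of the Black and Scholes formula, *Math. Finance* 8 (1998), 93–126.

[9] C. Feng and C. Garry, Well-posedness of fully coupled McKean-Vlasov FBSDEs with jumps under full-tuple law dependence, arXiv:2608.23203.

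[10] H. Jin, J.-A. Yan and X. Y. Zhou, Continuous-time mean–risk portfolio selection, *Ann. Inst. H. Poincaré Probab. Statist.* 41 (2005), 559–580.

[11] R. Khallout and A. Chala, Risk-sensitive necessary and sufficient optimality conditions and financial applications: fully coupled forward-backward stochastic differential equations with jump diffusion, arXiv:1903.02072.

[12] M. Kohlmann and X. Y. Zhou, Relationship between backward stochastic differential equations and stochastic controls: a linear-quadratic approach, *SIAM J. Control Optim.* 38 (2000), 1392–1407.

[13] A. E. B. Lim and X. Y. Zhou, A new risk-sensitive maximum principle, *IEEE Trans. Automat. Control* 50 (2005), 958–966.

[14] J. Lin and J. Shi, Global maximum principle for partially observed risk-sensitive progressive optimal control of FBSDE with Poisson jumps, *Stochastic Process. Appl.* 195 (2026), 104870, and its corrigendum.

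[15] R. C. Merton, Lifetime portfolio selection under uncertainty: the continuous-time case, *Rev. Econom. Statist.* 51 (1969), 247–257.

[16] Z. Wu, Forward-backward stochastic differential equations with Brownian motion and Poisson process, *Acta Math. Appl. Sinica* 15 (1999), 433–443.

[17] J. Yong, Optimality variational principle for controlled forward-backward stochastic differential equations with mixed initial-terminal conditions, *SIAM J. Control Optim.* 48 (2010), 4119–4156.
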